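# The Generalized Margin Maximizer in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized margin maximizer (GMM) minimizes a convex potential over the linear classifiers that separate the data with unit margin. Salehi, Abbasi and Hassibi (2020) showed that, for Gaussian features, locally Lipschitz statistics of the GMM have the same limits as those of the proximal operator of a Gaussian vector. We determine the law of the entire $p$-dimensional classifier up to a vanishing error in total variation. It is the proximal law multiplied by an explicit likelihood ratio: a determinant times the exponential of a quadratic form in six statistics. The potential need not be smooth, strongly convex or separable. For norms and separable potentials the two laws are mutually contiguous, so the proximal prediction applies to every measurable statistic that concentrates, with the same rate. For separable potentials, the generalization error obeys a central limit theorem, and any $o(p)$ coordinates are asymptotically independent in total variation. The size $o(p)$ cannot be improved.

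## 1 Introduction

An overparameterized linear classifier can fit its training labels in many ways, and a convex potential selects one of them. Salehi, Abbasi and Hassibi (2020), henceforth SAH, describe the selected vector $\hat w$ through a simpler random vector $\Gamma(w^\star,h)$. This is a proximal operator applied to the signal plus Gaussian noise, with parameters given by five equations.

Their Theorem 2 is a law of large numbers for locally Lipschitz functions of $\hat w$. They summarize it informally as convergence in distribution of $\hat w$ to $\Gamma(w^\star,h)$. Here we compare these two distributions on $\mathbb R^p$ directly, by computing their likelihood ratio.

### 1.1 Prior work

First-order limits were obtained for the $\ell_2$ potential by Deng et al. (2022) and Montanari et al. (2025), and for $\ell_1$ by Liang and Sur (2022). Montanari et al. (2023) extended the $\ell_2$ limits to non-Gaussian features.

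The convex Gaussian min-max theorem (CGMT; Thrampoulidis et al., 2015) also gives quantitative results for Lipschitz statistics (Miolane and Montanari, 2021; Celentano et al., 2023). For general losses and penalties, Loureiro et al. (2021) bound the probability of an error $\epsilon$ by $C\epsilon^{-2}e^{-cn\epsilon^4}$, which resolves errors of about $n^{-1/4}$. Louart (2026) proves a central limit theorem for linear functionals of estimators with smooth loss and quadratic penalty. Panahi (2026) gives a distributional Gaussian comparison for training trajectories.

Closest in method are Maillard et al. (2020) and Asgari et al. (2025), who count critical points of empirical risks with the Kac–Rice formula. Their estimates are on the exponential scale, whereas we need accuracy $1+o(1)$.

### 1.2 Summary of contributions

Theorem 1 gives, in total variation, the joint law of the classifier, its dual certificate and its number of support vectors. It requires a nondegeneracy condition, which we verify for all norms and for separable potentials. Corollary 1 replaces the Lipschitz statistics of SAH by arbitrary measurable ones. Corollary 2 gives the independence of $o(p)$ coordinates and the fluctuations of the generalization error. We know of no earlier description in total variation, or contiguity theorem, for these classifiers.

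Section 2 sets up the problem, Section 3 states the results, and Section 4 treats the $\ell_2$, $\ell_1$ and $\ell_\infty$ potentials. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

We write $\mathrm{Prox}_{tf}(v)=\arg\min_x\{f(x)+\|x-v\|^2/2t\}$. The standard Gaussian density on a $d$-dimensional space is $\varphi_d$, and $\varphi_\Sigma$ is the density of $N(0,\Sigma)$. For a symmetric matrix $Y$, $\det(Y\mid L)$ is the determinant of its compression to the subspace $L$. For a submersion $G$, $\delta_0(G(x))\,dx$ is surface measure on $\{G=0\}$ divided by the Jacobian of $G$. Constants $c,C>0$ do not depend on $p$.

### 2.2 Mathematical setup

The samples are independent, with $x_i\sim N(0,I_p/p)$, $y_i\in\{\pm1\}$ and $\mathbb P(y_i=1\mid x_i)=\rho(x_i^Tw^\star)$. The link $\rho$ is fixed and nondecreasing. We take $w^\star$ deterministic; a random signal is handled by conditioning. Both $\delta=p/n$ and $\kappa=\|w^\star\|/\sqrt p$ converge to positive limits. For convex $\psi:\mathbb R^p\to\mathbb R$, the GMM is
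$$\hat w\in\arg\min\{\psi(w):\ y_ix_i^Tw\ge1\text{ for all }i\}.$$

Put $\theta=w/\sqrt p$, $f(\theta)=\psi(\sqrt p\,\theta)/p$ and $e_1=w^\star/\|w^\star\|$. Let $A$ have rows $\sqrt p\,y_ix_i^T$. The $e_1$-component $q$ of a row has density
$$\varrho(q)=\varphi_1(q)\,[\rho(\kappa q)+1-\rho(-\kappa q)].$$
The rest of the row is an independent standard Gaussian vector. Note that $\varrho\le2\varphi_1$, and that $\varrho\ge\varphi_1$ on $(0,\infty)$.

A vector $\theta$ is optimal exactly when it belongs to a *KKT pair* $(\theta,u)$:
$$A^Tu\in\partial f(\theta),\qquad u\ge0,\qquad A\theta\ge\mathbf 1,\qquad u^T(A\theta-\mathbf 1)=0 .$$
When this pair exists and is unique, let $\hat\theta=\theta$, $\hat s=A^Tu$ and $\hat k=\#\{i:u_i>0\}$. Otherwise define them arbitrarily.

## 3 Main Results

The data distribution enters through one random variable.

**Definition 1.** For independent $q\sim\varrho$ and $g\sim N(0,1)$, let $r=(1-\mu q+\sigma g)_+$ and $R(\mu,\sigma)=(\mathbb E r^2)^{1/2}$.

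Thus $R(\kappa\alpha,\sigma)^2$ is the functional $c_\kappa(\alpha,\sigma)$ of SAH. The function $R$ is convex, and smooth for $\sigma>0$. There, differentiation and Gaussian integration by parts give
$$\frac{RR_\sigma}{\sigma}=\mathbb P(r>0),\qquad R-\mu R_\mu-\sigma R_\sigma=\frac{\mathbb Er}{R}>0,\tag{1}$$
$$v^T\nabla^2R\,v=R^{-1}\min_{x\in\mathbb R}\mathbb E\big[(v_2g-v_1q-xr)^2;\,r>0\big]>0\qquad(v\ne0).\tag{2}$$

### 3.1 The nonlinear system

Let $h\sim N(0,I_p)$ and
$$V=(\mu-\kappa\sigma\tau\gamma)e_1+\beta\sigma\tau\,h/\sqrt n,\qquad\theta=\mathrm{Prox}_{\sigma\tau f}(V).\tag{3}$$
With $\mu=\kappa\alpha$, the five equations of SAH read
$$\mathbb E\,e_1^T\theta=\mu,\quad\mathbb E\,h^T\theta=\sqrt nR,\quad\mathbb E\|\theta\|^2=\mu^2+\sigma^2,\quad\beta R_\mu=\kappa\gamma,\quad\beta\tau R_\sigma=1.\tag{4}$$

**Assumption 1.** System (4) has a solution $(\bar\mu,\bar\gamma,\bar\sigma,\bar\beta,\bar\tau)$ that stays in a compact subset of $\mathbb R^2\times(0,\infty)^3$ as $p\to\infty$.

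Put $\bar t=\bar\sigma\bar\tau$. We call (3) with these parameters the *proximal model* and denote it by $\mathbb P_0$. In this model $\sqrt p\,\theta$ is the vector $\Gamma=\Gamma(w^\star,h)$ of SAH.

**Assumption 2.** For some $c>0$ and all $|t-\bar t|\le c$,
$$\mathbb E_0\|\mathrm{Prox}_{tf}(V)-\mathrm{Prox}_{\bar tf}(V)\|^2\ge c(t-\bar t)^2 .$$

By *the separable case* we mean that $\|w^\star\|_4^4=O(p)$ and $\psi(w)=\sum_i\tilde\psi(w_i)$. Here $\tilde\psi$ is a fixed convex function that vanishes at $0$ and is positive elsewhere.

**Lemma 1.** (a) Under Assumption 1, Assumption 2 holds for every norm and in the separable case.

(b) Suppose that $\mathbb P(q<0)>0$ and $\|w^\star\|_4^4=O(p)$. Suppose also that, in the limit, $\delta$ exceeds the separability threshold $\delta^*=\inf_{\mu\ge0,\sigma>0}R^2/\sigma^2$. Then Assumption 1 holds in the separable case. It also holds for every norm that is invariant under permutations and sign changes, scaled so that $\psi(\mathbf 1)=p$.

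The condition $\mathbb P(q<0)>0$ excludes only noiseless labels.

### 3.2 The likelihood ratio

For any $V$, put $\theta=\mathrm{Prox}_{\bar tf}(V)$ and $s=(V-\theta)/\bar t\in\partial f(\theta)$. For almost every $V$, the derivative $D=\partial\theta/\partial V$ exists and is symmetric with eigenvalues in $[0,1]$.

Choose an orthonormal eigenbasis measurably, taking the coordinate basis in the separable case. Keep each eigenvector independently, with probability equal to its eigenvalue. Let $L$ be the span of the kept vectors, $\Pi$ the projection onto $L$, and $J=\dim L$. This extra randomness is included in $\mathbb P_0$.

Write $\theta=\mu e_1+\sigma e_2$, with $\sigma\ge0$ and $e_2\perp e_1$ a unit vector. Let $P_\perp$ project onto $\{e_1,e_2\}^\perp$. The six statistics are
$$z=(\mu,\sigma,s_1,s_2,s_3,j)=\big(\mu,\ \sigma,\ e_1^Ts,\ e_2^Ts,\ \|P_\perp s\|^2,\ J/n\big).$$
With $\bar a=R_\sigma(\bar\mu,\bar\sigma)$ and $\bar b=R(\bar\mu,\bar\sigma)/\bar\sigma$, define
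$$\bar z=\big(\bar\mu,\ \bar\sigma,\ -\kappa\bar\gamma,\ \bar\beta(\bar b-\bar a),\ \bar\beta^2(\delta-\bar b^2),\ \bar a\bar b\big),\qquad Z=\sqrt n\,(z-\bar z).$$
By (1) and (4),
$$\bar\mu\bar s_1+\bar\sigma\bar s_2=\bar\beta\,\mathbb Er/R\ge c.\tag{5}$$

**Lemma 2.** Under Assumption 1, $Z$ is tight under $\mathbb P_0$, and $\mathbb E_0J=n\bar a\bar b$.

*Proof.* We have $s=\bar s_1e_1+\bar\beta h/\sqrt n-(\theta-\bar\mu e_1)/\bar t$. Hence $z$ is a smooth function of
$$X=\big(e_1^T\theta,\ \|\theta\|^2,\ h^T\theta/\sqrt n,\ e_1^Th/\sqrt n,\ \|h\|^2/n,\ J/n\big)$$
where $\sigma>0$. Integration by parts and (4) give $\mathbb E_0J=\mathbb E_0\operatorname{tr}D=n\bar a\bar b$. So this function maps $\mathbb E_0X$ to $\bar z$.

The first five entries of $X$ have variance $O(1/n)$ by the Gaussian Poincaré inequality. For the last, take $G=\sqrt n\,\theta/(\bar\beta\bar t)$. The second-order Stein identity (Bellec and Zhang, 2021) gives
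$$\mathbb E_0(h^TG-\operatorname{tr}D)^2=\mathbb E_0\|G\|^2+\mathbb E_0\operatorname{tr}D^2=O(n).$$
Finally, $\operatorname{Var}(J\mid V)\le p$. ∎

Introduce two more variables $(\nu,a)$, centered at $(1/\bar\beta,\bar a)$, and set
$$b=a+\nu s_2,\qquad t=\sigma\nu/a,\qquad\Delta=\big(\sigma b-R,\ -\nu s_1-R_\mu,\ a-R_\sigma,\ j-ab\big),$$
with $R$ evaluated at $(\mu,\sigma)$. Let $\Sigma$ be the covariance matrix, at $(\bar\mu,\bar\sigma)$, of
$$\Big(\frac{r^2}{2R},\ \ -\frac{qr}{R}-\frac{R_\mu r^2}{2R^2},\ \ \frac{gr}{R}-\frac{R_\sigma r^2}{2R^2},\ \ 1_{\{r>0\}}-\frac{gr}{\sigma}\Big).\tag{6}$$
Define $\Psi=\Psi_0-\frac12\Delta^T\Sigma^{-1}\Delta$, where
$$\Psi_0=\delta\log(\bar\beta\nu)+j\log\frac{\bar t}{t}-\frac{b^2+\nu^2s_3}{2}+\frac{(\mu-\bar\mu+\bar t(s_1-\bar s_1))^2+(\sigma+\bar ts_2)^2+\bar t^2s_3}{2\bar\beta^2\bar t^2}.$$
Let $H$ be the Hessian of $\Psi$ at $(\bar z,1/\bar\beta,\bar a)$, with block $1$ for $z$ and block $2$ for $(\nu,a)$. The Appendix shows that $\Sigma\succ0$ and $H_{22}\prec0$. Put
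$$Q=H_{11}-H_{12}H_{22}^{-1}H_{21}.$$
This $6\times6$ matrix depends on $\psi$ only through the solution of (4).

A positive semidefinite $2\times2$ matrix $N$ acts on $\mathrm{span}(e_1,e_2)$. Let
$$\mathcal J(N)=\|\Pi s\|^2\det(P_\perp+N\mid L\cap s^\perp),\qquad\bar N=(\bar\sigma/\bar a)\nabla^2R(\bar\mu,\bar\sigma).$$
The likelihood ratio is
$$\Lambda=\frac{(\bar a+\bar b)\,\bar t}{\sqrt{\det\Sigma\,\det H_{22}}}\ \mathcal J(\bar N)\,\exp\Big(\tfrac12Z^TQZ\Big).\tag{7}$$

### 3.3 Asymptotic law of GMM

**Theorem 1.** Under Assumptions 1 and 2, with probability tending to one the data are separable and there is exactly one KKT pair. Moreover,
$$\lim_{M\to\infty}\ \limsup_{p\to\infty}\ \sup_{|F|\le1}\ \Big|\,\mathbb E\,F(\hat\theta,\hat s,\hat k)-\mathbb E_0\big[F(\theta,s,J)\,\Lambda\,1_{\{\|Z\|\le M\}}\big]\Big|=0,$$
where the supremum is over all measurable functions bounded by one.

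The proof is in Appendix A. It bounds the density of the KKT pair from below, and then shows that this lower bound already has mass $1-o(1)$.

**Corollary 1 (Contiguity).** Under Assumptions 1 and 2, for any Borel sets $B_p\subset\mathbb R^p$,
$$\mathbb P_0(\Gamma\in B_p)\to0\quad\Longrightarrow\quad\mathbb P(\hat w\in B_p)\to0 .$$
The converse holds for every norm and in the separable case.

*Proof.* The matrix $P_\perp+\bar N$ has at most two eigenvalues different from one, and they lie in $[c,C]$. By interlacing, $\Lambda$ is comparable to $\|\Pi s\|^2$ on $\{\|Z\|\le M\}$. It is therefore bounded there, which proves the implication.

For the converse, by Lemma 2 it suffices to bound $\|\Pi s\|$ below in probability. For a norm, $\mathrm{Prox}_{\bar tf}(V+\epsilon\theta)=(1+\epsilon)\theta$ for $\epsilon>0$. Hence $D\theta=\theta$ and $\theta\in L$. It follows that $\|\Pi s\|\ge s^T\theta/\|\theta\|$, and (5) applies. The separable case is covered in the proof of Corollary 2. ∎

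**Remark 1.** Let $F_p$ be any measurable functions, and let $c_p$ and $\epsilon_p>0$ be deterministic. If $F_p(\Gamma,w^\star)-c_p$ is $o_P(\epsilon_p)$, or $O_P(\epsilon_p)$, then so is $F_p(\hat w,w^\star)-c_p$. In particular, $1$-Lipschitz functions of $\hat w/\sqrt p$ are within $O_P(p^{-1/2})$ of their proximal means.

### 3.4 Generalization error

The probability that $\hat w$ and $w^\star$ disagree on a fresh feature vector is $GE=\pi^{-1}\arccos(e_1^T\hat\theta/\|\hat\theta\|)$. Its prediction is $\overline{GE}=\pi^{-1}\arccos(\bar\mu/\sqrt{\bar\mu^2+\bar\sigma^2})$. Corollary 1 gives $GE=\overline{GE}+O_P(p^{-1/2})$. In the separable case we can identify the error term.

**Corollary 2.** Consider the separable case under Assumption 1.

(a) For deterministic sets $I$ of $o(p)$ coordinates, the total variation distance between the law of $\hat w_I$ and the product law of $\Gamma_I$ tends to zero.

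(b) Every subsequence has a further subsequence along which the parameters converge and $Z\Rightarrow N(0,\Omega)$ under $\mathbb P_0$, for some $\Omega$. Along it, the statistic $Z$ computed from $(\hat\theta,\hat s,\hat k)$ converges to $N(0,\hat\Omega)$, where $\hat\Omega=(I_6-\Omega Q)^{-1}\Omega$. In particular,
$$\sqrt n\,(GE-\overline{GE})\Rightarrow N(0,v^T\hat\Omega v),\qquad v=\frac{(-\bar\sigma,\bar\mu,0,0,0,0)^T}{\pi(\bar\mu^2+\bar\sigma^2)} .$$

*Proof.* The vector $X$ of Lemma 2 is now a sum of $p$ independent terms. The $i$th term has central fourth moment $O((1+|w_i^\star|^4)/p^4)$. Lyapunov's theorem and the delta method give the subsequential Gaussian limits.

The factor $\mathcal J(\bar N)$ is a polynomial in the inner products of $\Pi e_1,\Pi e_2,\Pi s$. The inner products of $\Pi e_1,\Pi\theta,\Pi s$ are sums of independent terms, with variance $O(1/p)$. So along a further subsequence $\Lambda=c_*e^{Z^TQZ/2}+o_P(1)$ for a constant $c_*$.

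Theorem 1 with $F=1$ gives $c_*\,\mathbb Ee^{Z^TQZ/2}=1$ for $Z\sim N(0,\Omega)$. Thus $c_*>0$, as needed in Corollary 1, and the tilted Gaussian law is $N(0,\hat\Omega)$. This proves (b).

The coordinates in $I$ contribute variance $O(p^{-1}\sum_{i\in I}(1+|w_i^\star|^2))=o(1)$ to $\sqrt nX$. Hence $\Lambda1_{\{\|Z\|\le M\}}$ is within $o(1)$ in $L^1$ of a variable independent of $\Gamma_I$. Theorem 1 gives (a). ∎

## 4 GMM for Various Structures

Assumption 1 is in force throughout this section. Lemma 1 applies to all three potentials.

### 4.1 Max-margin classifier ($\ell_2$-GMM)

**Lemma 3.** Let $\psi=\frac12\|\cdot\|^2$ and suppose the parameters converge. Then
$$\frac{\sqrt n}{2}\big(\|\hat\theta\|^2-\bar\mu^2-\bar\sigma^2\big)\Rightarrow N\Big(0,\ \bar\beta^2\Big[\frac{\operatorname{Var}(r^2)}{4R^2}-\frac{\bar\sigma^2}{2}\Big]\Big).$$

This shows that $\Lambda$ cannot be dropped. Take $\rho\equiv\frac12$. Then $\bar\mu=0$, $\delta=\mathbb E(1/\bar\sigma+g)_+^2$ and $\bar\beta=\bar\sigma/(\bar b-\bar a)$. The proximal model gives variance $\bar\sigma^4/2\delta$ for the same statistic. As $\delta\downarrow\frac12$, we have $\bar b-\bar a\to0$, and the bracket is asymptotic to $\bar\sigma^2/8$. So the two variances differ for $\delta$ near $\frac12$.

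Both laws are rotation invariant. The squared norm of $\lfloor cp\rfloor$ coordinates is thus $\|\theta\|^2$ times an independent Beta variable, and it too has different Gaussian limits in the two models. Therefore Corollary 2(a) fails here for every positive fraction of the coordinates.

### 4.2 Sparse classifier ($\ell_1$-GMM)

If $w_i^\star=0$, then $\Gamma_i\ne0$ with probability $\pi_0=\mathbb P(|g|>1/(\bar\beta\sqrt\delta))$, independently over $i$. By Corollary 1, among any $p_0$ prescribed null coordinates, the exact support of $\hat w$ contains $p_0\pi_0+O_P(\sqrt{p_0})$. The support recovery lemma of SAH concerns a thresholded support and gives no error term.

### 4.3 Binary classifier ($\ell_\infty$-GMM)

For $\psi=p\|\cdot\|_\infty$ the proximal operator clips its input. When $\Gamma\neq0$, almost surely exactly $p-J+1$ entries have maximal modulus. By Lemma 2 and Corollary 1,
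$$\#\{i:|\hat w_i|=\|\hat w\|_\infty\}=p-n\bar a\bar b+O_P(\sqrt p).$$

## 5 Conclusion and Future Directions

For norms and separable potentials, the proximal model identifies exactly the high-probability properties of the GMM. The ratio (7) supplies the correction needed for events of intermediate probability. We have not obtained a rate in Theorem 1. The proof also uses Gaussian features essentially, and the corresponding statement for other features remains open.

# Appendix

## A Proof of Theorem 1

The proof has three steps:

1. Bound the law of the KKT pair from below by an explicit measure $\mathbb L$.
2. Show that $\mathbb L$ has asymptotic mass one, using an auxiliary optimization.
3. Expand the density of $\mathbb L$ with respect to $\mathbb P_0$.

Estimates are uniform over the compact parameter set of Assumption 1.

For $(V,\nu,a)$ with $\sigma,\nu,a>0$, put
$$\tilde h=\sqrt n\,(be_2+\nu P_\perp s)\in e_1^\perp,\qquad N=(\sigma/a)\nabla^2R(\mu,\sigma),\qquad y=\sqrt n\,(\nu-1/\bar\beta,\ a-\bar a).$$
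Define two measures on $(V,L,\nu,a)$:
$$d\mathbb M=n(\sqrt n\,\nu)^p\,\bar t^{\,J-p}\,t^{1-J}\,\varphi_{p-1}(\tilde h)\,\mathcal J(N)\ \mathbb P_0(dL\mid V)\,dV\,d\nu\,da,\tag{8}$$
$$d\mathbb L=\sqrt{2\pi}\,(\bar a+\bar b)\,\varphi_\Sigma(\sqrt n\Delta)\,d\mathbb M .$$
A *window* is a set $\{\|Z\|\le M,\ \|y\|\le M'\}$ with $M,M'$ fixed.

The function $\mathcal J$ is monotone in $N$. Also, $x\mapsto\mathcal J(xN)$ is a polynomial of degree at most two with nonnegative coefficients. Hence
$$N'\succeq xN,\quad0\le x\le1\quad\Longrightarrow\quad\mathcal J(N')\ge x^2\mathcal J(N).\tag{9}$$
In particular, $\mathcal J(N)=(1+o(1))\mathcal J(\bar N)$ on each window.

### A.1 Bounding the density from below

The map $(\theta,s)\mapsto V=\theta+\bar ts$ is a bijection from the graph of $\partial f$ onto $\mathbb R^p$. Fix $k\ge1$ and consider KKT pairs with $\sigma>0$ whose multiplier has support $\{1,\dots,k\}$. In this subsection, $A$ and $u$ denote the first $k$ rows and entries.

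Such pairs are the zeros $(V,u)$, with $u>0$, of
$$\mathcal F(V,u)=(s-A^Tu,\ A\theta-\mathbf 1)$$
at which the other $n-k$ constraints hold. For given $\theta$, those constraints hold with probability $\mathbb P(r=0)^{n-k}$.

We have the identity
$$\mathbf 1^Tu-s^T\theta=-\theta^T(s-A^Tu)-u^T(A\theta-\mathbf 1).$$
So we may replace the $e_2$-component of $s-A^Tu$ by $\mathbf 1^Tu-s^T\theta$. This multiplies the absolute Jacobian at a zero by $\sigma$. Solve the new equation for $u_k$. The remaining $p+k-1$ equations prescribe $A\theta$, $u^TAe_1$ and $u^TAP_\perp$. They are affine and onto in $A$, so Lemma 4 applies, using local orthonormal frames for the range of $P_\perp$.

**Uniqueness.** Applied to every support, Lemma 4 shows that almost surely only countably many KKT pairs have $\sigma>0$ and $u\ne0$. These form a relatively open subset of the convex set of all KKT pairs. Hence, on the event $\mathcal E$ that such a pair exists, the KKT pair is almost surely unique.

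**The density.** Put $\lambda=\|u\|$, $q=Ae_1$ and $\ell=(\mathbf 1-\mu q)/\sigma$. By Lemma 4, the density of $\hat V=\hat\theta+\bar t\hat s$ on $\mathcal E\cap\{\hat k=k\}$ is
$$I_k(V)=\binom nk\mathbb P(r=0)^{n-k}\int_{u>0}\delta_0(q^Tu-s_1)\,\delta_0(\ell^Tu-s_2)\prod_{i\le k}\varrho(q_i)\,\frac{\varphi_k(\ell)}{\sigma^k}\,\frac{\varphi_{p-2}(P_\perp s/\lambda)}{\lambda^{p-2}}\,\mathbb E|\det\partial\mathcal F|\,dq\,du.\tag{10}$$
Here we used $\sigma\delta_0(\mathbf 1^Tu-s^T\theta)=\delta_0(\ell^Tu-s_2)$ on $\{q^Tu=s_1\}$. The expectation is over the unconstrained block of $A$. That block is a standard Gaussian map from the range of $P_\perp$ to $u^\perp$.

**The determinant.** By multilinearity in the columns, in the eigenbasis of $D$, we may replace $D$ by $\Pi$ and average over $L$. This gives
$$\det\partial\mathcal F=\det\begin{pmatrix}(I-D)/\bar t&-A^T\\AD&0\end{pmatrix}=\bar t^{\,k-p}\,\mathbb E_L\big[1_{\{J=k\}}\det(A|_L)^2\big].$$
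Rotate the rows of $A$ so that the first is $u^TA/\lambda=s^T/\lambda$. The other rows form $B+GP_\perp$, with $G$ standard Gaussian. Here $B^TB$ acts on $\mathrm{span}(e_1,e_2)$, and is the Gram matrix of the projections of $q$ and $\ell$ onto $u^\perp$. Thus
$$\det(A|_L)^2=\lambda^{-2}\|\Pi s\|^2\det\big((B+GP_\perp)|_{L\cap s^\perp}\big)^2,$$
read as zero if $\Pi s=0$.

Expand the last determinant according to the set $S$ of rows taken from $B$. The terms are uncorrelated. Distinct $d\times d$ minors of $G$ are also uncorrelated, and each has second moment $d!$. So the term indexed by $S$ has second moment $(k-1-|S|)!\,c_S$. Here $c_S$ is the sum of the squared determinants on $L\cap s^\perp$ obtained by completing $B_S$ with vectors from an orthonormal basis of the range of $P_\perp$.

By Cauchy–Binet, $\sum_Sx^{|S|}c_S=\det(P_\perp+xB^TB\mid L\cap s^\perp)$. Since $(k-1-|S|)!\ge(k-1)!\,k^{-|S|}$,
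$$\mathbb E\det(A|_L)^2\ge\lambda^{-2}(k-1)!\,\mathcal J(B^TB/k).\tag{11}$$

**The integral over multipliers.** Put $\nu=1/(\sqrt n\lambda)$ and $a=b-\nu s_2$. Euler's integral gives
$$(k-1)!=\int_{a,b>0}e^{-nab}(nab)^{k-1}\,n(a+b)\,db .$$
Insert this in (11). Change variables from $(u,b)$ to $(\mathbf r,\nu)$, where $\mathbf r=\sqrt n\,\sigma b\,u/\lambda$. Put $\mathbf g=\mathbf r/\sigma-\ell$, so that $r_i=1-\mu q_i+\sigma g_i$. Polar coordinates and the constraint $\ell^Tu=s_2$ give
$$du\,db=(n\sigma\nu b)^{1-k}(n\sigma\nu^2)^{-1}d\mathbf r\,d\nu,$$
$$\varphi_k(\ell)\,e^{-nab}\,\varphi_{p-2}(P_\perp s/\lambda)=\sqrt{2\pi}\,\varphi_k(\mathbf g)\,\varphi_{p-1}(\tilde h).$$

Now $\binom nk\mathbb P(r=0)^{n-k}\prod_i\varrho(q_i)\,\sigma^{-k}\varphi_k(\mathbf g)\,dq\,d\mathbf r$ describes $n$ independent copies of $(q,r)$, of which exactly $k$ have $r>0$. For this sample let $R_n=\|\mathbf r\|/\sqrt n$. Regard it as a function of $(\mu,\sigma)$ with the $(q_i,g_i)$ held fixed, and let $T=(R_n,\nabla R_n)$. Then $B^TB=nR_n\nabla^2R_n$. The two delta functions in (10) become
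$$\sigma\nu^2\,\delta_0(T_2+\nu s_1)\,\delta_0\big(T_1-\sigma(T_3+\nu s_2)\big),$$
and $a=T_3$ on their support.

Collect the factors and use (9). With $p_n$ the weighted density of Lemma 5,
$$I_k(V)\ge\iint\sqrt{2\pi}\,(a+b)(\sqrt n\,\nu)^p\,\bar t^{\,k-p}t^{1-k}\varphi_{p-1}(\tilde h)\;p_n\big(k,(\sigma b,-\nu s_1,a)\big)\,\mathbb E_L\big[1_{\{J=k\}}\mathcal J(\bar N)\big]\,d\nu\,da .$$
By Lemma 5, $p_n\ge(1-o(1))\,n\varphi_\Sigma(\sqrt n\Delta)$ on each window. We have proved:

**(I)** For every window $\mathcal W$, the law of $(\hat V,\hat k)$ on $\mathcal E$ dominates $1-o(1)$ times the $(V,J)$-marginal of $\mathbb L|_{\mathcal W}$.

### A.2 Analyzing an auxiliary optimization

For $\tilde h\in e_1^\perp$ and $\zeta\in\mathbb R^3$, let
$$\mathcal C(\theta)=R(\mu,\sigma)+n^{-1/2}\big[\zeta_1+\zeta_2(\mu-\bar\mu)+\zeta_3(\sigma-\bar\sigma)-\tilde h^T\theta\big].$$
Minimizing $f$ subject to $\mathcal C\le0$ is the CGMT auxiliary problem of SAH, with an affine perturbation of $R$. We use it only as a change of variables. Consider the equations
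$$\nu s+\nabla\mathcal C(\theta)=0,\qquad\mathcal C(\theta)=0,\qquad a=R_\sigma+\zeta_3/\sqrt n.\tag{12}$$
Given $(V,\nu,a)$, they form a triangular linear system for $(\tilde h,\zeta)$, with determinant $\pm n^{-(p+2)/2}$. Its solution is the $\tilde h$ defined above, together with
$$\zeta_2=\sqrt n\Delta_2,\qquad\zeta_3=\sqrt n\Delta_3,\qquad\zeta_1=\sqrt n\Delta_1-\zeta_2(\mu-\bar\mu)-\zeta_3(\sigma-\bar\sigma).\tag{13}$$
This defines a locally Lipschitz map $\Xi:(V,\nu,a)\mapsto(\tilde h,\zeta)$ on $\{\sigma,\nu,a>0\}$.

**Jacobian.** Since $\nabla^2\mathcal C=(a/\sigma)(P_\perp+N)$, multilinearity again gives the determinant of (12) in $(V,\nu,a)$:
$$\det\begin{pmatrix}\nu(I-D)/\bar t+\nabla^2\mathcal C\,D&s\\-\nu s^TD&0\end{pmatrix}=\nu^p\,\mathbb E_L\big[\bar t^{\,J-p}t^{1-J}\mathcal J(N)\big].$$
Comparing with (8), the marginal density of $(V,\nu,a)$ under $\mathbb M$ is $\varphi_{p-1}(\tilde h)\,|\det\partial\Xi|$.

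**At most one preimage.** Suppose $\theta\ne\theta'$ both solve (12) for the same $(\tilde h,\zeta)$. The quantity
$$\mathcal C(\theta')-\mathcal C(\theta)-\nabla\mathcal C(\theta)^T(\theta'-\theta)$$
is the sum of a Bregman divergence of $R$ and $a(\sigma'-e_2^T\theta')$. Both are nonnegative, and by (2) they cannot both vanish. Therefore $s^T(\theta'-\theta)>0$, and symmetrically $s'^T(\theta-\theta')>0$. This contradicts the monotonicity of $\partial f$.

So $\theta$ and $a$ are unique. The admissible values of $1/\nu$ form an interval, because $\partial f(\theta)$ is convex. By the area formula almost every fiber of $\Xi$ is countable, so almost every fiber has at most one point.

**A preimage near the center.** Fix $\zeta$ in a bounded set and let $\tilde h$ be standard Gaussian. Below, $\epsilon$ denotes terms that are $O_P(n^{-1/2})$, uniformly in the constant $K$ introduced shortly. Let
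$$V_0=(\bar\mu+\bar t\bar s_1)e_1+\bar\beta\bar t\,\tilde h/\sqrt n,$$
with associated $\theta_0$ and $s_0$. This is within $\epsilon$ of a sample from $\mathbb P_0$. The proof of Lemma 2 and (4) give
$$|\mathcal C(\theta_0)|+\|s_0+\bar\beta\nabla\mathcal C(\theta_0)\|\le\epsilon .$$
With probability tending to one, $cI\preceq\nabla^2\mathcal C\preceq CI$ and $\|\nabla\mathcal C\|\le C$ on a ball of constant radius around $\theta_0$.

For $|\beta-\bar\beta|\le K/\sqrt n$, let $\theta_\beta$ minimize $f+\beta\mathcal C$ on this ball. By strong convexity, $\theta_\beta$ is continuous in $\beta$ and $\|\theta_\beta-\theta_0\|\le C|\beta-\bar\beta|+\epsilon$. So $\theta_\beta$ is interior. With $t'=\bar t\bar\beta/\beta$, its optimality condition reads
$$\theta_\beta=\mathrm{Prox}_{t'f}\big(\theta_\beta-\bar t\bar\beta\nabla\mathcal C(\theta_\beta)\big).$$
The argument on the right is within $C\|\theta_\beta-\theta_0\|+\epsilon$ of $V_0$. At the two endpoints $\beta=\bar\beta\pm K/\sqrt n$ we therefore have
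$$cK/\sqrt n-\epsilon\le\|\mathrm{Prox}_{t'f}(V_0)-\theta_0\|\le C\|\theta_\beta-\theta_{\bar\beta}\|+\epsilon .$$
The first inequality uses Assumption 2 and the Poincaré inequality.

Adding the strong convexity inequalities at $\theta_\beta$ and $\theta_{\bar\beta}$ gives
$$(\beta-\bar\beta)\big(\mathcal C(\theta_{\bar\beta})-\mathcal C(\theta_\beta)\big)\ge c\|\theta_\beta-\theta_{\bar\beta}\|^2 .$$
Also $|\mathcal C(\theta_{\bar\beta})|\le\epsilon$. Hence, for large $K$ and with probability close to one, $\mathcal C(\theta_\beta)$ has opposite signs at the two endpoints. A root, with $\nu=1/\beta$ and $s=-\beta\nabla\mathcal C(\theta_\beta)$, solves (12). At this solution $Y=(Z_1,\dots,Z_5,y)$ is $O_P(1)$.

Combining the three parts with the area formula gives:

**(II)** For every continuous, compactly supported probability density $\chi$ on $\mathbb R^3$, the measure $\chi(\zeta)\,\mathbb M$ has mass at most one. Its mass tends to one, and $Y$ is tight under it.

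**The fluctuation of $J$.** Let $U=\sqrt n\Delta_4$, so that $J=nab+\sqrt nU$. The variable $J$ is an analogue of the intrinsic volume variable of a convex cone, whose asymptotic normality Goldstein et al. (2017) derived from the Steiner formula. Here a translation plays the role of that formula.

Fix $\eta\in\mathbb R$ and replace $a$ by $a+\eta/\sqrt n$. By (13), $\zeta$ moves by the constant vector $\eta(\bar\sigma,0,1)$. On $\{\|Y\|\le\log n\}$, the density (8) is multiplied by
$$(1+o(1))\Big(1+\frac{\eta}{\sqrt n\,a}\Big)^{J-1}e^{-\eta\sqrt n\,b-\eta^2/2}=\exp\Big[(1+o(1))\frac{\eta U}{\bar a}-\frac{\eta^2}{2}\Big(1+\frac{\bar b}{\bar a}\Big)+o(1)\Big].$$
The integral of this factor against $\chi(\zeta)\mathbb M$ over $\{\|Y\|\le\log n\}$ tends to one, by (II) for a translate of $\chi$.

This holds for every $\eta$. So all exponential moments of $U$ on this set are bounded, and the $o(1)$ terms can be removed. Thus $U$ is asymptotically $N(0,\bar a^2+\bar a\bar b)$ under $\chi(\zeta)\mathbb M$, for every $\chi$. Products of test functions span a dense set, so for continuous compactly supported $\Phi$,
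$$\int\Phi(\zeta,U)\,d\mathbb M-\int_{\mathbb R^3}\mathbb E\,\Phi(\zeta,U_*)\,d\zeta\to0,\qquad U_*\sim N(0,\bar a^2+\bar a\bar b).\tag{14}$$

**Total mass.** Apply the Gaussian identity $\mathbb E(\phi'-g\phi)^2=\mathbb E\phi^2+\mathbb E\phi'^2$ to $\phi=r/\sigma$. With (1), it gives $\Sigma_{44}=\bar b^2+\bar a\bar b$. So $\Sigma_{44}+\operatorname{Var}U_*=(\bar a+\bar b)^2$, and
$$\sqrt{2\pi}\,(\bar a+\bar b)\int_{\mathbb R^3}\mathbb E\,\varphi_\Sigma(\zeta,U_*)\,d\zeta=1 .$$
By (II), a large window contains all but an arbitrarily small part of the $\mathbb M$-mass on which $(\zeta,U)$ lies in a given compact set. On a window, $\sqrt n\Delta=(\zeta,U)+o(1)$ by (13). Applying (14) to compactly supported minorants of $\varphi_\Sigma$ gives:

**(III)** For every $\varepsilon>0$, all sufficiently large windows satisfy $\liminf_p\mathbb L(\mathcal W)\ge1-\varepsilon$.

### A.3 Expanding the likelihood ratio

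By (I) and (III), $\mathbb P(\mathcal E)\to1$. A probability measure that dominates a measure of mass $1-\varepsilon$ differs from it by total mass $\varepsilon$. So the $(V,J)$-marginal of $\mathbb L|_{\mathcal W}$ approximates the law of $(\hat V,\hat k)$ in total variation, as $p$ and then the window grow.

Under $\mathbb P_0$, $V$ has density $(\sqrt n/(\bar\beta\bar t))^p\varphi_p(h)$, and $\|h\|^2/2n$ is the last term of $\Psi_0$. Dividing (8) by this density gives
$$d\mathbb L=\frac{(\bar a+\bar b)\,t}{2\pi\sqrt{\det\Sigma}}\,\mathcal J(N)\,e^{n\Psi}\,dy\,d\mathbb P_0 .$$

At the center, $\Delta=0$, $t=\bar t$ and $(\sigma+\bar ts_2)/(\bar\beta\bar t)=\bar b$. Hence $\Psi$ and its derivatives in $\mu,s_1,s_2,s_3,j$ vanish there. So do the other three:
$$\sigma\,\partial_\sigma\Psi=ab-j=0,\qquad a\,\partial_a\Psi=j-ab=0,\qquad\nu\,\partial_\nu\Psi=\delta-j-b(b-a)-(\delta-b^2)=0 .$$
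Therefore $n\Psi=\frac12(Z,y)^TH(Z,y)+o(1)$ on each window.

We have $\bar j\le\delta$ by Lemma 2, and $\bar s_3\ge0$ by Cauchy–Schwarz in (4). So $\Psi_0(\bar z,\cdot)$ is concave. By (5), $(\Delta_1,\Delta_2,\Delta_3)$ is an injective affine function of $(\nu,a)$ at $z=\bar z$. Thus $H_{22}\preceq-cI$.

Letting $M'\to\infty$ and evaluating the Gaussian integral over $y$ gives (7). This proves Theorem 1. ∎

## B Proof of Lemma 1

**(a)** Write $P_t=\mathrm{Prox}_{tf}(V)$ for $t\in[\bar t/2,2\bar t]$.

For a norm, $(V-P_t)^TP_t=tf(P_t)$, and both $P_t$ and $V-P_t$ have length at most $\|V\|$. The subgradient inequality gives $t|f(P_t)-f(P_{\bar t})|\le2\|V\|\,\|P_t-P_{\bar t}\|$. Subtracting the identities at $t$ and $\bar t$,
$$|t-\bar t|\,f(P_{\bar t})\le4\|V\|\,\|P_t-P_{\bar t}\| .$$
By (4) and (5), $\mathbb E_0f(P_{\bar t})=\mathbb E_0s^T\theta\ge c$. Cauchy–Schwarz gives Assumption 2.

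In the separable case, the graph of $\mathrm{Prox}_{t\tilde\psi}$ is $\{(x+t\partial\tilde\psi(x),x)\}$. Between heights $0$ and $1$, the graphs for $t$ and $\bar t$ enclose area $|t-\bar t|\tilde\psi(1)$, over a bounded interval. At least half of the coordinates of $\sqrt p\,V$ have bounded mean, hence density at least $c$ on that interval. For each of them, the two proximal values differ by at least $c|t-\bar t|$ in $L^1$. Squaring and summing proves the claim.

**(b)** We use a Hilbert space formulation, as in Montanari et al. (2025) and Celentano et al. (2023). Give the square-integrable functions $w(h)\in\mathbb R^p$ the inner product $\langle v,w\rangle=\mathbb Ev^Tw/p$, with norm $|\cdot|$. Put $\mu=\langle w^\star/\kappa,w\rangle$ and $\sigma=|w-\mu w^\star/\kappa|$. Consider
$$\text{minimize }\ \mathcal P(w)=\mathbb E\psi(w)/p\quad\text{subject to}\quad\mathcal K(w)=R(\mu,\sigma)-\sqrt\delta\,\langle h,w\rangle\le0 .$$
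The objective is convex and lower semicontinuous. The constraint is convex and Lipschitz, since $R$ is convex, Lipschitz and even in $\sigma$.

Both classes of potentials satisfy
$$\omega_-(\|w\|_1/p)\le\psi(w)/p\le\omega_+(\|w\|_\infty)$$
for fixed increasing convex functions $\omega_\pm$ that vanish only at zero. For the norms, take the identity. In the separable case, use Jensen's inequality with $\omega_-'(x)=\min\{\tilde\psi'(x),-\tilde\psi'(-x)\}$.

Since $\delta>\delta^*$, some $\mu_0w^\star/\kappa+\sigma_0h$ has $\mathcal K\le-2c$. By the fourth moment bound, clipping its entries at a large constant gives $w_0$ with $\mathcal K(w_0)\le-c$ and $\mathcal P(w_0)\le C$.

Because $q$ takes both signs, $R\ge c(1+|w|)$. Truncating $h$ gives $\langle h,w\rangle\le C_\varepsilon\mathbb E\|w\|_1/p+\varepsilon|w|$ for every $\varepsilon>0$. So feasible points satisfy
$$1+|w|\le C\,\mathbb E\|w\|_1/p .$$
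By weak compactness there is a minimizer $w$, with $|w|\le C$ and $\mathcal P(w)\ge c$.

By Slater's condition, $w$ minimizes $\mathcal P+\beta\mathcal K$ for some $\beta\ge0$ with $\beta\mathcal K(w)=0$. Comparison with $0$ and with $w_0$ gives $c\le\beta\le C$. Hence $\mathcal K(w)=0$ and $\sqrt\delta\,\sigma\ge R\ge c$.

Set $\gamma=\beta R_\mu/\kappa$ and $\tau=1/(\beta R_\sigma)$. The condition $-\beta\nabla\mathcal K(w)\in\partial\mathcal P(w)$ then says that $w/\sqrt p$ is given by (3). So (4) holds, with parameters in a compact set. ∎

## C Proof of Lemma 3

Here $s=\theta$, so $s_1=\mu$, $s_2=\sigma$, $s_3=0$ and $\bar b^2=\delta$. Under $\mathbb P_0$, $(\mu,\sigma)$ has density proportional to $\sigma^{p-2}e^{-\|h\|^2/2}$. Independently, $J\sim\mathrm{Bin}(p,1/(1+\bar t))$.

Multiply the Gaussian limit of these variables by $e^{(Z,y)^TH(Z,y)/2}$, as in Appendix A.3. Since $\sigma\nu=b-a$, the resulting log-density is the quadratic part of
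$$\delta\log b-\tfrac12b^2-\delta\,\mathrm{KL}\big(j/\delta\,\|\,a/b\big)-\tfrac12\Delta^T\Sigma^{-1}\Delta,$$
where KL is the Bernoulli divergence.

Let $W_1$, $W_2$ and $\xi$ be the limits of $\sqrt n(b-\bar b)$, $\sqrt n(j-\delta a/b)$ and $\sqrt n\Delta$. Their law is that of independent centered Gaussians with covariances $\frac12$, $\bar a(\bar b-\bar a)$ and $\Sigma$, conditioned on
$$\xi_4-W_2+2\bar aW_1=0 .$$
Linearizing $\Delta_1$ shows that the statistic in the lemma converges to $\bar\beta(\xi_1-\bar\sigma W_1)$.

Integration by parts gives $\Sigma_{14}=-\bar\sigma\bar b$. So the conditioning variable has variance $(\bar a+\bar b)^2$, and covariance $-\bar\sigma(\bar a+\bar b)$ with $\xi_1-\bar\sigma W_1$. The conditional variance is $\Sigma_{11}+\bar\sigma^2/2-\bar\sigma^2$, as claimed. ∎

## D Mathematical Tools

The area formula (Federer, 1969) states that, for a locally Lipschitz map $\Xi$ between open subsets of $\mathbb R^d$ and Borel $\Phi\ge0$,
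$$\int\Phi\,|\det\partial\Xi|\,dx=\int\sum_{x\in\Xi^{-1}(v)}\Phi(x)\,dv .$$
In particular, almost every fiber is countable. It yields the following form of the Kac–Rice formula.

**Lemma 4.** Let $\mathcal F(x,A)=F(x)+E(x)A\in\mathbb R^d$, for $x$ in an open subset of $\mathbb R^d$. Suppose that $F$ and $E$ are locally Lipschitz, that each linear map $E(x)$ is onto, and that $A$ has Borel density $\pi$. Then $\mathcal F(\cdot,A)$ almost surely has countably many zeros, and for Borel $\Phi\ge0$,
$$\mathbb E\sum_{x:\mathcal F(x,A)=0}\Phi(x)=\int\Phi(x)\int|\det\partial_x\mathcal F|\,\pi(A)\,\delta_0(\mathcal F(x,A))\,dA\,dx .$$

*Proof.* Locally the solutions are $A=A_0(x)+O(x)\xi$. Here $A_0$ and $O$ are Lipschitz, and the columns of $O(x)$ are an orthonormal basis of $\ker E(x)$. Differentiating $\mathcal F=0$ gives $E\,dA=-\partial_x\mathcal F\,dx$. So the map $(x,\xi)\mapsto A$ has Jacobian $|\det\partial_x\mathcal F|/\det(EE^T)^{1/2}$. Apply the area formula. ∎

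**Lemma 5 (Local limit).** Let $(\mu,\sigma)=(\bar\mu,\bar\sigma)+O(n^{-1/2})$, and take $n$ independent copies of $(q,g)$. Put $R_n=\|\mathbf r\|/\sqrt n$, $T=(R_n,\nabla R_n)$, $K_n=\#\{i:r_i>0\}$, and
$$N_n=nR_n\nabla^2R_n/K_n,\qquad\omega_n=\min\{1,\lambda_{\min}(\bar N^{-1}N_n)\}^2,$$
with $\omega_n=0$ if $K_n=0$. Let $p_n(k,T)$ be the density of $(K_n,T)$ under $\omega_n\,d\mathbb P$, defined pointwise by integration over fibers. Then $\Sigma\succ0$ and
$$p_n(k,T)\ge(1-o(1))\,n\,\varphi_\Sigma(\sqrt n\Delta),\qquad\Delta=\big(T-(R,\nabla R),\ k/n-T_1T_3/\sigma\big),$$
uniformly for bounded $\sqrt n\Delta$.

*Proof.* Let $S_n=\sum_i(1_{\{r_i>0\}},r_i,r_i^2,q_ir_i)$. Near its mean, $S_n/n$ is related to $\Delta$ by a diffeomorphism. The linearization of this map gives (6). It therefore suffices to prove the Gaussian lower bound for the weighted density of $S_n$.

*A smooth component.* Group the samples in threes. The points $\mathbf r=(4,5,0)$ and $\mathbf r=(1,2,6)$, with all $q_i=1$, give the sums $(2,9,41,9)$ and $(3,9,41,9)$. At each point, the last three sums are a submersion in the active variables. The densities are bounded below nearby, because $\varrho\ge\varphi_1$ on $(0,\infty)$.

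So the law of a block sum dominates $c\,\upsilon$, where $\upsilon$ is the product of the uniform law on $\{2,3\}$ and a fixed smooth, compactly supported density. In particular, the covariance is uniformly nonsingular.

*The unweighted density.* Mark the blocks independently, so that marked blocks have sums of law $\upsilon$. Let $\mathcal H$ be the event that each half of the sample has at least $c'n$ marked blocks. For small $c'$, $\mathbb P(\mathcal H)\to1$.

After centering and scaling by $\sqrt n$, the convolution $\upsilon^{*\lfloor c'n\rfloor}$ has a uniformly bounded and Lipschitz density, including in the lattice variable. This follows from Fourier inversion. The density of $S_n$ on $\mathcal H$ inherits both bounds. The central limit theorem and equicontinuity now give locally uniform convergence to the Gaussian density.

*The weight.* The matrix $N_n$ is a continuous function of the empirical means of $1_{\{r>0\}}(1,q,g)^{\otimes2}$. By (1) and (2), its value at the population means is $\bar N+o(1)$. So $\omega_n<1-\varepsilon$ forces these means to deviate by a constant on one half of the sample. That has probability $o(1)$. The other half is independent, and on its part of $\mathcal H$ it has bounded scaled density. Hence $\mathcal H\cap\{\omega_n<1-\varepsilon\}$ contributes $o(1)$ to the scaled density. This proves the bound almost everywhere.

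*Every point.* In the region considered, $k\ge3$ and $k\sum r_i^2>(\sum r_i)^2$. A fiber consists of $\mathbf r$ on a nondegenerate sphere, restricted to the positive orthant, and $q$ on a hyperplane. Parametrize the hyperplane by solving for the $q_i$ with the largest $r_i$. The weight is bounded and continuous, and $\varrho\le2\varphi_1$ has only countably many discontinuities. By dominated convergence the fiber integral is continuous, so the bound holds everywhere. ∎
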